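# Approximation Stability and the Limits of Local Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Zhou proposed approximation stability as a condition that implies generalization for every algorithm and holds for every universally consistent asymptotic empirical risk minimizer (AERM). We determine how far conditions of this kind can go, for symmetric deterministic algorithms with bounded cost. A stability notion has *radius* $k$ if it is the expectation of a bounded nonnegative function of the cost changes caused by replacing at most $k$ of the $n$ training examples. We prove that the best such notion matches the expected absolute generalization gap up to a worst-case error of order exactly $1/k+1/\sqrt n$, whereas the hold-out argument gives $1/\sqrt k$. For small $\epsilon,\delta$ and large $n$, the radius needed to determine the gap within $\epsilon$ with probability $1-\delta$ is $\Theta(\epsilon^{-1}\ln(1/\delta))$. A notion equivalent to generalization exists if and only if the radius tends to infinity. Finally, we show that approximation stability is not necessary for universally consistent AERM. This cannot be repaired by exchanging validation stability for another notion that inspects only boundedly many training positions and arbitrarily many fresh examples.

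## 1 Introduction

Stability explains generalization by the response of an algorithm to small changes of its sample. Uniform stability [2] is the best understood version, and its tail bounds are now essentially sharp [9, 3, 6]. It is far from necessary for generalization, so many weaker notions have been proposed [13, 18]. Mukherjee et al. [16] gave a leave-one-out condition that implies generalization and characterizes the consistency of ERM. Shalev-Shwartz et al. [19, 20] characterized the consistency of AERM by on-average stability, which for a general algorithm controls only the mean of the signed gap.

Gao and Zhou [10] sought one notion with both virtues. They weakened cross-validation (CV) stability by moving the average over the new example inside the absolute value, and they added stability of the empirical risk. The resulting *approximation stability* implies generalization for every algorithm, and their Theorem 3 asserts that it is necessary for universally consistent AERM. This suggests going further. One could replace several examples, average over more choices inside the absolute value, or combine the cost changes nonlinearly. How close to a characterization of generalization can one get in this way?

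The negative results we know concern other questions. Counterexamples to individual notions appear in [13, 19, 20]. Harutyunyan et al. [12] showed that information about single examples cannot bound the squared gap, and Gastpar et al. [11] limited the tightness of bounds computed from the training sample. Ligett and Shenfeld [14] obtained a necessary and sufficient notion for adaptive generalization, based on posterior distributions rather than replacement. On the positive side, replacing $k$ examples creates a hold-out set and reveals the gap to accuracy $1/\sqrt k$. Averaging over hold-out sets does no harm [1], but in the worst case cross-validation improves on a single fold by only a constant factor [17].

In this paper we treat all notions of the form "the expectation of a bounded nonnegative function of the cost changes under at most $k$ replacements tends to zero". We prove three things.

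- The optimal accuracy is $\Theta(1/k+1/\sqrt n)$. The lower bound holds for every notion in the class, and the upper bound improves quadratically on the hold-out rate. We also give matching bounds at high confidence.
- For constant $k$, any such notion that is necessary for generalization also holds for an algorithm that merely memorizes its sample.
- Theorem 3 of [10] is false as stated. No notion that inspects a bounded number of training positions, together with any number of fresh examples, can take the place of validation stability in it while keeping sufficiency for generalization.

Several tools are borrowed. The lower bounds use the ball-carving idea behind padded decompositions [4] and a generalization of the parity rule of [19, 20]. The upper bounds use Chebyshev polynomials, as in approximate inclusion-exclusion [15] and Carne's formula for powers of a Markov operator [5].

Section 2 gives the definitions. Sections 3 and 4 state the results for general algorithms and for AERM, and Section 5 contains the remaining proofs.

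## 2 Preliminaries

### 2.1 Notations

Let $\mathcal D$ be a distribution on an instance space $\mathcal Z$, and let $z_1,z_2,\ldots$ be i.i.d. from $\mathcal D$. For a finite $J\subset\mathbb N$ write $S_J=(z_l)_{l\in J}$. The training sample is $S=S_{[n]}$, and the examples $z_l$ with $l>n$ are called *fresh*. The sample $S^{i,u}$ has $u$ in place of $z_i$.

Algorithms are deterministic, measurable and symmetric in the sample, and costs satisfy $|c(h,z)|\le1$. Unless a hypothesis class is specified, an algorithm may output any measurable cost function with this range. The risk, the empirical risk and the gap are

$$R(h)=E_{z\sim\mathcal D}[c(h,z)],\qquad R_S(h)=\frac1n\sum_{i=1}^nc(h,z_i),\qquad G_{\mathbb A}=R(\mathbb A_S)-R_S(\mathbb A_S).$$

We say that $\mathbb A$ *generalizes* under $\mathcal D$ if $E|G_{\mathbb A}|\to0$. It is *consistent* for a class $\mathcal H$ if $E[R(\mathbb A_S)]-\inf_{\mathcal H}R\to0$. It is an *AERM* with rate $\epsilon_{\rm erm}(n)\to0$ if $E[R_S(\mathbb A_S)-\inf_{\mathcal H}R_S]\le\epsilon_{\rm erm}(n)$. A property is *universal* if it holds at a common rate for all $\mathcal D$.

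### 2.2 Stability

**Definition 1 ([10]).** An algorithm has *approximation stability* under $\mathcal D$ if both

$$E_{S,u}\big|R_S(\mathbb A_S)-R_{S^{1,u}}(\mathbb A_{S^{1,u}})\big|\to0\quad\text{and}\quad E_S\big|R(\mathbb A_S)-E_u[c(\mathbb A_{S^{1,u}},u)]\big|\to0 .$$

These are called *expected empirical stability* and *expected validation stability*.

To discuss all conditions of this type at once, we record every cost change that $k$ replacements can cause. Let $\mathcal J_k=\{J\subset\mathbb N:|J|=n,\ |J\setminus[n]|\le k\}$.

**Definition 2.** The *view* $V_k(\mathbb A)$ is the random array

$$\Delta(J,l)=c(\mathbb A_{S_J},z_l)-c(\mathbb A_S,z_l),\qquad J\in\mathcal J_k,\ l\in\mathbb N .$$

A *stability notion of radius* $k=k(n)$ is a sequence $\Phi=(\Phi_n)$ of measurable maps from such arrays to $[0,2]$. An algorithm is *$\Phi$-stable* under $\mathcal D$ if $E[\Phi_n(V_k(\mathbb A))]\to0$.

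The view contains infinitely many fresh examples. By the strong law of large numbers, it therefore determines expectations of cost changes over replacement and test examples. For instance, put $J_l=\{2,\ldots,n\}\cup\{l\}$.

- CV stability is given by $|\Delta(J_{n+1},n+1)|$.
- Expected validation stability is given by $\big|\lim_{N}\frac1N\sum_{l=n+1}^{n+N}\Delta(J_l,l)\big|$.
- Expected empirical stability is given, up to $2/n$, by $\big|\frac1n\sum_{l\le n}\Delta(J_{n+1},l)\big|$.

Averaging two notions gives their conjunction, so approximation stability has radius one. So do the replacement versions of hypothesis stability and error stability. On-average notions, which take the expectation over the training sample inside the absolute value, are outside Definition 2, and our lower bounds do not apply to them.

### 2.3 The First-Stump Rule

Let $\Omega=\{0,1\}^{\mathbb N}$ carry the uniform product measure $\mu$. For $a\in\mathbb N$, the *stump* $h_a$ has cost $c(h_a,\omega)=2\omega(a)-1$. This is a rescaled 0/1 loss in which $\omega(a)$ indicates that feature $a$ disagrees with the label. Under $\mu$ every stump has risk zero. Let $X_a(S)=\sum_{\omega\in S}\omega(a)$ be the number of training mistakes of $h_a$.

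The *first-stump rule* $\mathbb F$ with threshold $m$ outputs $h_a$ for the least $a$ such that $X_a(S)\le m$. It outputs $h_1$ if there is no such $a$, an event of probability zero. This rule overfits, yet it is often constant on the whole view.

**Lemma 1.** *Let $3k\le m<n/2$, $\theta=1-2m/n$ and $\sigma=\theta+6k/n$. Under $\mu$ we have $G_{\mathbb F}\ge\theta$ almost surely and $E[G_{\mathbb F}-\theta]\le1/(\theta n)$. Moreover, $\mathbb F$ outputs the same stump on all $S_J$, $J\in\mathcal J_k$, with probability at least*

$$p=\frac12\Big(\frac{1-\sigma}{1+\sigma}\Big)^{2k}.$$

## 3 Local Stability and Generalization

We measure the quality of the best notion of radius $k$ by

$$\eta(n,k)=\inf_{\Phi_n}\ \sup_{\mathcal Z,\mathcal D,\mathbb A}\ \Big|E[\Phi_n(V_k(\mathbb A))]-E|G_{\mathbb A}|\Big| .$$

**Theorem 1.** *For all $1\le k\le n$,*

$$\max\Big\{\frac1{320k},\frac1{4\sqrt n}\Big\}\le\eta(n,k)\le\sqrt{\frac1{(2k-1)^2}+\frac1n}.$$

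*Moreover, there is an explicit function $\Psi$ of the view such that, for every algorithm and distribution,*

$$E\big[(\Psi(V_k(\mathbb A))-G_{\mathbb A})^2\big]\le\frac1{(2k-1)^2}+\frac1n. \tag{1}$$

Thus $\sqrt n$ replacements already determine the gap to the sampling accuracy $1/\sqrt n$, with no assumption on the algorithm beyond Section 2.1. The function $\Psi$ is a signed combination of hold-out comparisons. Nonnegative weights cannot achieve (1), as Remark 1 shows. Like validation stability, $\Psi$ involves expectations under $\mathcal D$, so it is not an estimator computable from $S$ alone.

The quadratic improvement persists at high confidence, and it is optimal there too.

**Theorem 2.** *Let $0<\epsilon\le1/16$, $0<\delta\le1/8$, $L=\ln(4/\delta)$ and $n\ge1040L/\epsilon^2$. Consider measurable functions $\Psi$ satisfying*

$$\Pr\big[|\Psi(V_k(\mathbb A))-G_{\mathbb A}|>\epsilon\big]\le\delta\quad\text{for every algorithm and distribution.} \tag{2}$$

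*(a) Such a function exists if $k\ge9L/\epsilon$.*

*(b) No such function exists if $1\le k\le\ln(1/\delta)/(64\epsilon)$.*

The scale $\epsilon^{-1}\ln(1/\delta)$ is familiar from propose-test-release [7], where the output has to be constant up to that distance. Part (a) requires no constancy.

Next we ask what a notion of constant radius can demand if it is to be necessary for generalization. It can demand that the gap change little under one replacement. The following theorem shows that it can demand essentially nothing else.

**Theorem 3.** *Let $\Phi$ have constant radius $k$. Suppose that every algorithm that generalizes under a distribution is $\Phi$-stable under that distribution. Let $\mathbb M$ be any algorithm with costs in $[-1/5,1/5]$ whose gap under $\mathcal D$ satisfies*

$$|G_{\mathbb M}(S)-G_{\mathbb M}(S^{i,u})|\le\beta(n)\quad\text{for all }S,i,u,\qquad\beta(n)\to0 .$$

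*Then $\mathbb M$ is $\Phi$-stable under $\mathcal D$.*

In particular, the theorem applies to the *memorizer* $c(\mathbb M_S,z)=-\frac15I[z\in S]$ under the uniform distribution on $[0,1]$. Its gap is identically $1/5$.

**Corollary 1.** *Let $1\le k(n)\le n$. There is a notion of radius $k(n)$ that is equivalent to generalization, for all algorithms and distributions, if and only if $k(n)\to\infty$.*

*Proof.* If $k(n)\to\infty$, take $\Phi_n=\min\{|\Psi|,2\}$ with $\Psi$ from (1).

Otherwise $k(n)$ is constant on an infinite set $\mathcal N$ of sample sizes. Suppose that $\Phi$ is necessary for generalization. Apply Theorem 3 after setting $\Phi_n=0$ for $n\notin\mathcal N$. This gives $E[\Phi_n(V_k(\mathbb M))]\to0$ along $\mathcal N$ for the memorizer. The algorithm with zero cost generalizes, so it is $\Phi$-stable. Hence the algorithm that memorizes for $n\in\mathcal N$ and has zero cost otherwise is $\Phi$-stable. It does not generalize. □

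## 4 Local Stability for AERM

Gao and Zhou ask for less than Corollary 1 rules out, since they want necessity only for universally consistent AERM. We test this on finite classes.

For $r,k\ge1$, define the *periodic rule* $\mathbb P^{r,k}$ on $\{h_1,\ldots,h_r\}$ as follows.

1. If two of $X_1(S),\ldots,X_r(S)$ differ by more than $\sqrt n$, output the empirical risk minimizer of least index.
2. Otherwise output $h_a$ for the least $a<r$ with $(X_a(S)\bmod 2k)\le k-1$. If there is no such $a$, output $h_r$.

The excess empirical risk is at most $2/\sqrt n$ on every sample. By uniform convergence over a finite class, the rule is universally consistent and universally generalizes, both at rate $O(\sqrt{\ln(2r)/n})$. The case $r=2$, $k=1$ is a variant of the parity rule used against leave-one-out stability in [19, 20].

**Proposition 1.** *The rule $\mathbb P^{2,1}$ does not have expected validation stability under $\mu$.*

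*Proof.* Let $T=(z_2,\ldots,z_n)$. By the central limit theorem, $|X_1(T)-X_2(T)|\le\sqrt n-1$ with probability tending to $\operatorname{erf}(1)>0.8$. On this event, the rule applied to $T\cup\{u\}$ outputs $h_1$ exactly when $X_1(T)+u(1)$ is even. Half of the examples $u$ therefore receive one fixed cost, $+1$ or $-1$, and the other half receive mean cost zero. So $|E_u[c(\mathbb P^{2,1}_{S^{1,u}},u)]|=1/2$, while the risk is zero. □

This contradicts Theorem 3 of [10] as stated. The proof given there uses a lemma that assumes $n\epsilon_{\rm erm}(n)\to0$, and our example does not contradict that lemma.

One might hope to restore the statement by weakening validation stability. We therefore consider all conditions that, like validation stability, keep most of the sample fixed and do not inspect it.

**Definition 3.** Let $T=(z_{k+1},\ldots,z_n)$ and $F=\mathbb N\setminus\{k+1,\ldots,n\}$. The *anchored view* $V_k^\circ(\mathbb A)$ is the array

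$$c(\mathbb A_{T\cup S_U},z_l),\qquad U\subset F,\ |U|=k,\ l\in F.$$

An *anchored notion of radius $k$* is defined as in Definition 2, with $V_k^\circ$ in place of $V_k$.

An anchored notion sees the costs themselves, not only their changes. Expected validation, CV, hypothesis and error stability are all anchored of radius one.

**Theorem 4.** *Let $\Phi$ be an anchored notion of constant radius $k$. Suppose that $\mathbb P^{r,k}$ is $\Phi$-stable under $\mu$ for every $r$. Then for every $\tau\in(0,1/2)$, the first-stump rule with $m=\lfloor\tau n\rfloor$ has the following properties under $\mu$:*

- *it is $\Phi$-stable;*
- *it has expected empirical stability at rate $O(1/n)$;*
- *its gap is at least $1-2\tau$ almost surely.*

Consequently, no anchored notion of constant radius, even in conjunction with expected empirical stability, is both necessary for universally consistent AERM and sufficient for generalization. This remains true if necessity is required only for finite classes and for AERM of rate $2/\sqrt n$. We do not know whether Theorem 4 has an analogue for the full view of Definition 2.

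## 5 Proofs

We use one standard tool and one elementary estimate.

**Proposition 2 (Hoeffding decomposition, see [8]).** *Every $f\in L_2(\mathcal D^n)$ is uniquely a sum $\sum_{K\subseteq[n]}f_K$, where $f_K$ depends only on the coordinates in $K$ and integrates to zero in each of them. Components belonging to different sets $K$ are orthogonal.*

**Proposition 3.** *Let $X$ be binomial with parameters $N$ and $1/2$, and let $b,w$ be integers.*

*(i) If $1\le w\le b\le N/2$, then $\Pr[X\le b\mid X\le b+w]\ge\frac12\big(\frac{b-w}{N-b+w}\big)^w$.*

*(ii) If $0\le b<N/2$, then $E[b-X\mid X\le b]\le b/(N-2b)$.*

*Proof.* We have $\Pr[X=t-1]/\Pr[X=t]=t/(N-t+1)$.

For $t>b-w$ this ratio is at least $\rho=(b-w)/(N-b+w)\le1$. Shifting each value in $(b,b+w]$ down by $w$ gives $\Pr[X\le b]\ge\rho^w\Pr[b<X\le b+w]$, which implies (i).

For $t\le b$ the ratio is at most $\rho'=b/(N-b)$. Hence $\Pr[X\le b-s]\le(\rho')^s\Pr[X\le b]$, and summing over $s\ge1$ gives (ii). □

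### 5.1 Proof of Lemma 1 and a Masking Lemma

Under $\mu$, the counts $X_a(S)$ are independent binomial variables. The count $X$ of the selected stump is thus binomial conditioned on $X\le m$. Since $G_{\mathbb F}=1-2X/n=\theta+2(m-X)/n$, the first two claims follow from Proposition 3(ii).

Let $a$ be the least index with $X_a(S)\le m+k$. One replacement changes each count by at most one. So if $X_a(S)\le m-k$, then on every $S_J$ with $J\in\mathcal J_k$ the stump $h_a$ qualifies and no earlier stump does. By Proposition 3(i) with $b=m-k$ and $w=2k$, this event has probability at least

$$\frac12\Big(\frac{m-3k}{n-m+3k}\Big)^{2k}=p.\qquad\square$$

The next lemma uses $\mathbb F$ to cancel the gap of another algorithm. With probability bounded below, the cancellation does not show in the view.

**Lemma 2 (Masking).** *Take $m,\theta,p$ as in Lemma 1. Let $\mathbb M$ be an algorithm on $(\mathcal Z,\mathcal D)$, and let $\kappa$ be a symmetric measurable function on $\mathcal Z^n$ with $|c(\mathbb M_S,z)|+|\kappa(S)|\le1$ for all $S,z$. Let $\mathcal E$ be the event that $\kappa(S_J)$ is the same for all $J\in\mathcal J_k$. Then there is an algorithm $\mathbb A$ on $(\mathcal Z\times\Omega,\mathcal D\times\mu)$ such that*

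$$E|G_{\mathbb A}|\le E|G_{\mathbb M}-\theta\kappa|+\frac{\|\kappa\|_\infty}{\theta n}$$

*and, for every nonnegative $\Phi_n$,*

$$E[\Phi_n(V_k(\mathbb A))]\ge p\,E\big[\Phi_n(V_k(\mathbb M))\,I[\mathcal E]\big].$$

*Proof.* Split the sample into its $\mathcal Z$-part $S$ and its $\Omega$-part $S'$, and put

$$c\big(\mathbb A_{(S,S')},(z,\omega)\big)=c(\mathbb M_S,z)-\kappa(S)\,c(\mathbb F_{S'},\omega).$$

Then $G_{\mathbb A}=G_{\mathbb M}-\kappa G_{\mathbb F}$, and Lemma 1 gives the first inequality.

Suppose that $\mathcal E$ holds and that $\mathbb F$ outputs one stump on all $S'_J$. The second term then cancels in every entry of the view, so $V_k(\mathbb A)=V_k(\mathbb M)$. The event concerning $\mathbb F$ has probability at least $p$ and is independent of all the $\mathcal Z$-parts. This gives the second inequality. □

### 5.2 Proof of Theorem 1

**Lower bound.** Fix $\Phi_n$, and let $e$ be its worst-case error in the definition of $\eta(n,k)$.

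Every constant algorithm has the zero view. One constant algorithm has zero gap. The algorithm that always outputs $h_1$ has, under $\mu$, a gap $G$ equal to the mean of $n$ independent signs. By Hölder's inequality,

$$E|G|\ge\frac{(EG^2)^{3/2}}{(EG^4)^{1/2}}\ge\frac1{\sqrt{3n}}.$$

Hence $e\ge1/(4\sqrt n)$. If $n<2048k^2$, this already exceeds $1/(320k)$.

Now let $n\ge2048k^2$ and $m=\lfloor\frac n2(1-\frac1{16k})\rfloor$. Then

$$\theta\ge\frac1{16k},\qquad\sigma\le\frac1{16k}+\frac{8k}n\le\frac1{8k},\qquad p\ge\frac12\Big(1-\frac1{4k}\Big)^{2k}\ge\frac14 .$$

Under the uniform distribution on $[0,1]$, the algorithm $c(\mathbb M_S,z)=-\frac\theta2I[z\in S]$ has gap $\theta/2$. Apply Lemma 2 with $\kappa=1/2$. The resulting algorithm satisfies $E|G_{\mathbb A}|\le8k/n\le1/(256k)$. Therefore

$$e+\frac1{256k}\ \ge\ E[\Phi_n(V_k(\mathbb A))]\ \ge\ \frac14E[\Phi_n(V_k(\mathbb M))]\ \ge\ \frac14\Big(\frac1{32k}-e\Big),$$

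which gives $e\ge1/(320k)$.

**Upper bound.** Fix $\mathbb A$ and $\mathcal D$, and write $G=G_{\mathbb A}$. For $j\ge1$, draw $i_1,\ldots,i_j$ independently and uniformly from $[n]$, and let $I=\{i_1,\ldots,i_j\}$. Let $S^I$ be $S$ with the examples indexed by $I$ replaced by fresh ones. Define the averaged hold-out error

$$C_j=E\big[c(\mathbb A_{S^I},z_{i_1})-R(\mathbb A_{S^I})\ \big|\ S\big].$$

**Lemma 3.** *There is a linear map $q\mapsto C[q]$ from real polynomials to $L_2(\mathcal D^n)$ with the following properties.*

*(i) $C[(1-x)^{j-1}]=C_j$ for all $j\ge1$.*

*(ii) $\|C[q]\|_2^2\le\max_{0\le x\le1}(x+1/n)\,q(x)^2$.*

*(iii) If $\deg q\le k-1$ and $q(0)=1$, then $G+C[q]=\Psi_q(V_k(\mathbb A))$ almost surely, where $\Psi_q$ depends only on $n$, $k$ and $q$.*

*Proof.* Put

$$d_i(S)=E_u\big[c(\mathbb A_{S^{i,u}},z_i)-R(\mathbb A_{S^{i,u}})\big].$$

The sample $S^{i,u}$ does not involve $z_i$. Hence $d_i$ integrates to zero in $z_i$, and its Hoeffding components $d_{i,K}$ vanish unless $i\in K$. A variable in $[-1,1]$ has variance at most one, so Jensen's inequality gives $\|d_i\|_2\le1$.

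For nonempty $K$ let

$$x_K=\frac{|K|-1}n,\qquad w_K=\frac1n\sum_{i\in K}d_{i,K},\qquad\text{and set}\qquad C[q]=\sum_{K\neq\emptyset}q(x_K)\,w_K .$$

(i) Condition on $i_1=i$ and on $I$. The expectation defining $C_j$ is then $d_i$ with the coordinates in $I\setminus\{i\}$ integrated out. This operation keeps $d_{i,K}$ if $I$ avoids $K\setminus\{i\}$, and annihilates it otherwise. Given $i_1=i$, the first case has probability $(1-x_K)^{j-1}$. Averaging over $i$ proves (i).

(ii) The functions $w_K$ are orthogonal. By the Cauchy–Schwarz inequality,

$$\|w_K\|_2^2\le\frac{|K|}{n^2}\sum_{i\in K}\|d_{i,K}\|_2^2=\Big(x_K+\frac1n\Big)\frac1n\sum_{i\in K}\|d_{i,K}\|_2^2 .$$

Multiply by $q(x_K)^2$, sum over $K$, and use $\frac1n\sum_i\|d_i\|_2^2\le1$.

(iii) Let $v$ be a further fresh example. For $j\le k$, define

$$\hat G_j=E\Big[\big(c(\mathbb A_{S^I},z_{i_1})-c(\mathbb A_S,z_{i_1})\big)-\big(c(\mathbb A_{S^I},v)-c(\mathbb A_S,v)\big)\ \Big|\ S\Big].$$

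Then $\hat G_j=C_j+G$. For each choice of $(i_1,\ldots,i_j)$, the integrand is a difference of two entries of the view. Its expectation given $S$ is the almost sure limit of its averages over disjoint blocks of fresh indices. So $\hat G_j$ is a fixed measurable function of the view.

Write $q=\sum_{j=1}^ka_j(1-x)^{j-1}$. Since $\sum_ja_j=q(0)=1$, the function $\Psi_q=\sum_ja_j\hat G_j$ equals $G+C[q]$. □

For odd $s\ge1$, define $Q_s$ by

$$Q_s(\sin^2\phi)=\frac{\sin(s\phi)}{s\sin\phi}.$$

This is a polynomial of degree $(s-1)/2$ with $Q_s(0)=1$. On $[0,1]$ it satisfies $|Q_s|\le1$ and $xQ_s(x)^2\le s^{-2}$. Lemma 3(ii) therefore gives

$$\|C[Q_s]\|_2^2\le\frac1{s^2}+\frac1n. \tag{3}$$

Taking $\Psi=\Psi_q$ with $q=Q_{2k-1}$ proves (1). Since $|G|\le2$, the function $\Phi_n=\min\{|\Psi|,2\}$ satisfies $|\Phi_n-|G||\le|\Psi-G|$. This proves the upper bound on $\eta(n,k)$. □

**Remark 1.** Negative coefficients $a_j$ are needed. Let $\mathcal D$ be uniform on $\{-1,1\}$, and put $\Sigma=\sum_iz_i$, $t=k^{-1/2}$ and $c(\mathbb A_S,z)=z\cos(t\Sigma)$. Fix $k$ and let $n\to\infty$. The indices $i_1,\ldots,i_j$ are then distinct with probability tending to one, and the empirical distribution tends to $\mathcal D$. Hence, in $L_2$,

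$$C_j=(\cos t)^{2j-1}\sin t\,\sin(t\Sigma)+o(1),\qquad E[\sin^2(t\Sigma)]\to\tfrac12 .$$

For $j\le k$ the factor $(\cos t)^{2j-1}\sin t$ is positive and of order $k^{-1/2}$. Every convex combination of $\hat G_1,\ldots,\hat G_k$ thus has root mean square error $\Omega(k^{-1/2})$.

### 5.3 Proof of Theorem 2

**(a)** We show that a much larger hold-out set can be simulated within radius $k$. Let $j=\lceil64L/\epsilon^2\rceil$. Then $j\le65L/\epsilon^2$, so $16j\le n$ and $k^2\ge jL$.

We first bound $C_j$. Given $I$, the index $i_1$ is uniform on $I$. Hence $C_j=E[\xi\mid S]$, where

$$\xi=\frac1{|I|}\sum_{i\in I}c(\mathbb A_{S^I},z_i)-R(\mathbb A_{S^I}).$$

Each draw repeats an earlier one with conditional probability at most $j/n\le1/16$. So $\Pr[|I|<j/2]\le2^j16^{-j/2}=2^{-j}$. Let $C'$ be the conditional expectation, given $S$, of the variable that equals $\xi$ when $|I|\ge j/2$ and zero otherwise. Then $|C_j-C'|\le2^{1-j}\le\epsilon/4$.

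Given $I$ and $S^I$, the examples $z_i$ with $i\in I$ are i.i.d. from $\mathcal D$. Hoeffding's lemma and Jensen's inequality give $E[e^{\lambda C'}]\le e^{\lambda^2/j}$ for all real $\lambda$. Therefore

$$\Pr[|C_j|>\epsilon/2]\le\Pr[|C'|>\epsilon/4]\le2e^{-j\epsilon^2/64}\le\delta/2. \tag{4}$$

Next we approximate $(1-x)^{j-1}$ by a polynomial of degree below $k$. Let $Y$ be a sum of $N=2j-1$ independent signs, so that $Y$ is odd. Differentiating $\cos^N\phi=E[\cos(Y\phi)]$ and putting $x=\sin^2\phi$ yields

$$(1-x)^{j-1}=E\Big[\frac{Y^2}N\,Q_{|Y|}(x)\Big].$$

Define

$$q(x)=E\Big[\frac{Y^2}N\,Q_{\min\{|Y|,\,2k-1\}}(x)\Big].$$

Then $\deg q\le k-1$ and $q(0)=E[Y^2]/N=1$.

For odd $s\ge2k-1$, inequality (3) gives $\|C[Q_s]\|_2^2\le\frac1{jL}+\frac1{16j}\le\frac1j$. We also have $E[Y^4]\le3N^2$ and $\Pr[|Y|>2k]\le2e^{-2k^2/N}\le2e^{-L}=\delta/2$. By the triangle and Cauchy–Schwarz inequalities,

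$$\|C[q]-C_j\|_2\le\frac2{\sqrt j}\,E\Big[\frac{Y^2}N\,I[\,|Y|>2k\,]\Big]\le\frac2{\sqrt j}\sqrt{\frac{3\delta}2}.$$

Chebyshev's inequality now gives

$$\Pr\big[|C[q]-C_j|>\epsilon/2\big]\le\frac{24\delta}{j\epsilon^2}\le\frac\delta2 .$$

Together with (4) and Lemma 3(iii), this shows that $\Psi_q$ satisfies (2).

**(b)** Suppose that $\Psi$ satisfies (2). The algorithm with zero cost has zero view and zero gap, so $|\Psi(0)|\le\epsilon$.

Take the first-stump rule with $m=\lfloor\frac n2(1-3\epsilon)\rfloor$. Then $\theta\ge3\epsilon$ and $\sigma\le3\epsilon+8k/n\le4\epsilon$. By Lemma 1, the gap is at least $3\epsilon$, and the view is zero with probability at least

$$\tfrac12(1-8\epsilon)^{2k}\ge\tfrac12e^{-32\epsilon k}\ge\tfrac12\sqrt\delta>\delta .$$

On that event $\Psi$ errs by at least $2\epsilon$, contradicting (2). □

### 5.4 Proof of Theorem 3

We may assume $\beta=\beta(n)>0$ and $n\ge12k$. Take $m=\lfloor n/4\rfloor$. Then $\theta\ge1/2$ and $p\to\frac129^{-k}>0$.

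All values $G_{\mathbb M}(S_J)$ with $J\in\mathcal J_k$ lie within $k\beta$ of $G_{\mathbb M}(S)$. Consider a grid of mesh $\sqrt\beta$ with a uniformly random shift. It meets this interval with probability at most $2k\sqrt\beta$. Fix a shift for which the same bound holds with respect to the random sample alone.

Let $g$ be $G_{\mathbb M}$ rounded down to the grid and then clipped to $[-2/5,2/5]$. Since $|G_{\mathbb M}|\le2/5$, we have $|g-G_{\mathbb M}|\le\sqrt\beta$. Apply Lemma 2 with $\kappa=g/\theta$, which satisfies $|\kappa|\le4/5$ and $\Pr[\mathcal E]\ge1-2k\sqrt\beta$.

Doing this for each $n$ defines one algorithm $\mathbb A$ under the fixed distribution $\mathcal D\times\mu$, and

$$E|G_{\mathbb A}|\le\sqrt\beta+\frac2n,\qquad E[\Phi_n(V_k(\mathbb A))]\ge p\Big(E[\Phi_n(V_k(\mathbb M))]-4k\sqrt\beta\Big).$$

By the first inequality $\mathbb A$ generalizes, so it is $\Phi$-stable. The second inequality then shows that $\mathbb M$ is $\Phi$-stable. □

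### 5.5 Proof of Theorem 4

Lemma 1 gives $G_{\mathbb F}\ge\theta\ge1-2\tau$. The empirical risk of $\mathbb F$ is $-G_{\mathbb F}$, so the same lemma gives expected empirical stability at rate $2/(\theta n)$. It remains to prove $\Phi$-stability. We show that both $\mathbb F$ and the periodic rules produce their anchored views from one countable family of models.

**The models.** Let $o=(o_1,\ldots,o_{r-1})$ be a possibly empty word over $\{0,\ldots,k-1\}$. Take independent fair bits $b_{s,l}$ for $s\in[r]$ and $l\in F$. For a $k$-set $U\subset F$, let $s(U)$ be the least $s<r$ with $\sum_{l\in U}b_{s,l}\le o_s$, and let $s(U)=r$ if there is none. Let $W(o)$ be the array with entries $2b_{s(U),l}-1$, and put $\varphi_n(o)=E[\Phi_n(W(o))]$.

**Every model occurs for a periodic rule.** Fix $o$, and let $\mathcal E_o$ be the event that

$$|X_a(T)-n/2|\le\sqrt n/4\ \ (a\le r),\qquad X_a(T)\equiv k-1-o_a\pmod{2k}\ \ (a<r).$$

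The counts are independent binomial variables. By the de Moivre–Laplace local limit theorem, $\liminf_n\Pr[\mathcal E_o]>0$.

On $\mathcal E_o$, for $n\ge4k^2$, the first $r$ counts on any $T\cup S_U$ differ by at most $\sqrt n/2+k\le\sqrt n$. So $\mathbb P^{r,k}$ always uses its second step. For $a<r$ the residue it examines is

$$k-1-o_a+X_a(S_U)\in\{0,\ldots,2k-1\}.$$

This is at most $k-1$ exactly when $X_a(S_U)\le o_a$. Hence, given any $T$ in $\mathcal E_o$, the anchored view of $\mathbb P^{r,k}$ has the law of $W(o)$. It follows that

$$E[\Phi_n(V_k^\circ(\mathbb P^{r,k}))]\ge\Pr[\mathcal E_o]\,\varphi_n(o).$$

The left side tends to zero by assumption. Thus $\varphi_n(o)\to0$ for every fixed word $o$.

**The first-stump rule is a tight mixture of models.** Call an index $a$ *relevant* if $X_a(T)\le m$, and *safe* if $X_a(T)\le m-k$. Let $a_1<\cdots<a_r$ be the relevant indices up to and including the first safe one. For $s<r$, put $o_s=m-X_{a_s}(T)\in\{0,\ldots,k-1\}$.

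On $T\cup S_U$, no irrelevant stump qualifies and $h_{a_r}$ always qualifies. For $s<r$, the stump $h_{a_s}$ qualifies exactly when $X_{a_s}(S_U)\le o_s$. The examples indexed by $F$ are independent of $T$. Hence, given $T$, the anchored view of $\mathbb F$ has the law of $W(o)$.

The number $r$ is geometric. By Proposition 3(i) with $N=n-k$, $b=m-k$ and $w=k$, its success probability is at least

$$\frac12\Big(\frac{m-2k}{n-m+k}\Big)^k .$$

For all large $n$ this exceeds a constant $\pi>0$ that depends only on $\tau$ and $k$. Consequently, for every $r_0$ and all large $n$,

$$E[\Phi_n(V_k^\circ(\mathbb F))]\le\sum_{o:\ \operatorname{length}(o)<r_0}\varphi_n(o)+2(1-\pi)^{r_0}.$$

The sum has finitely many terms, each tending to zero. Letting first $n\to\infty$ and then $r_0\to\infty$ completes the proof. □
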